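# A short proof of the optimality guarantee for regulating algorithmic filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator can audit a social media platform by testing whether its feeds differ from reference feeds. Cen and Shah proposed such an audit, and their main guarantee is that no invariant test of the same level is asymptotically more powerful. Their proof obtains optimality by citing the theory of invariant tests. We give direct proofs under both natural meanings of invariance. For invariance as they define it, a continuity argument and the central limit theorem suffice. For linear invariance in the Gaussian model, which is the classical theorem behind their citation, one Gaussian integral suffices. The first proof uses two conditions that the original statement omits, and we show that the statement is false if either is dropped.

## 1 Introduction

Social media platforms decide what their users see. To hold them accountable, Cen and Shah [2] proposed comparing each *filtered* feed with a *natural* feed that honors the platform's agreement with the user. Their audit estimates the parameters of both feeds and applies Hotelling's test to the differences.

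Their central result, Proposition 1 of [2], says that this audit is asymptotically most powerful among invariant tests. Its proof approximates the estimates by Gaussians and then cites the optimality of generalized likelihood ratio tests. The difficulty lies inside that citation.

This raises two questions: (a) Can the guarantee be proved without the theory of invariant tests? (b) Under what conditions is it true?

**Invariance.** In [2], a test is invariant if its performance is unchanged by every one-to-one transformation of the parameter space. The classical optimality of Hotelling's test instead concerns linear transformations of Gaussian data. We treat both notions, so the result does not depend on which was intended.

**Contributions.**

1. We prove the guarantee in the feed model, with invariance as defined in [2]. The proof also finds the audit's limiting power (Proposition 1).
2. We prove the guarantee for linear invariance in the Gaussian model, at every time horizon (Proposition 2). This theorem is due to Simaika [13], and its proof is our main simplification. It uses no sufficiency, completeness, maximal invariant, Haar measure or noncentral distribution.
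3. We show by example that the statement in [2] is false without qualification (Proposition 3).

Related work and all proofs appear in the Appendix.

## 2 Problem statement

Let $\Theta\subset\mathbb R^n$ be open. At each time $t=1,\dots,T$, where $T>n$, the natural feed $Z_N^{(t)}$ and the filtered feed $Z_F^{(t)}$ consist of $m$ i.i.d. samples from $p(\cdot;\theta_N^{(t)})$ and $p(\cdot;\theta_F^{(t)})$. Given the parameters, all feeds are independent. As in [2], the differences
$$\Delta_t=\theta_N^{(t)}-\theta_F^{(t)}$$
are i.i.d. in $t$. The parameters may otherwise depend on one another arbitrarily.

We use two standing regularity properties of the model in [2]. First, $p(z;\theta)$ is continuous in $\theta$. Second, the Fisher information $I(\theta)$ is positive definite, and the maximum likelihood estimator (MLE) $\tilde\theta$ satisfies $\sqrt m(\tilde\theta-\theta)\Rightarrow\mathcal N(0,I(\theta)^{-1})$.

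**Regulator's objective.** The regulator tests $H_0$, that $\Delta_t=0$ almost surely, against its negation $H_1$. A test $\hat H$ may use the entire feeds and may be randomized. Its *power function* $\beta:\Theta^{2T}\to[0,1]$ is the probability that $\hat H=H_1$ given the parameters. It has *level* $\epsilon$ if $\beta\le\epsilon$ whenever $\theta_N^{(t)}=\theta_F^{(t)}$ for all $t$.

We take $\epsilon\in(0,1]$. The densities in [2] have common support, so a level-$0$ test has zero power and leaves nothing to prove.

**Definition 1.** A test is *invariant* if its power function is unchanged whenever one bijection of $\Theta$ is applied to all $2T$ parameters.

**Limits.** Following the proof in [2], we send $m$ to infinity first. Thus "$u_{m,T}\to u$ as $m,T\to\infty$" means $\lim_T\limsup_m|u_{m,T}-u|=0$. Equivalently, the limit holds whenever $m$ grows fast enough with $T$, so the usual rules for convergence in law and in probability apply.

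**Conditions.** Let $V_t=I(\theta_N^{(t)})^{-1}+I(\theta_F^{(t)})^{-1}$. Two conditions prevent a single time step from dominating the audit:

- **(A1)** $\mathbb E\|\Delta_1\|^2<\infty$.
- **(A2)** $\kappa_T:=\max_{t\le T}\|V_t\|\,/\,\lambda_{\min}\big(\sum_{t\le T}V_t\big)\to0$ in probability.

Both hold if the parameters stay in a compact set on which $I$ is continuous. Neither appears in [2], but Section 4 shows that neither can be dropped.

## 3 Regulatory framework

In this section, we recall the audit and state its two guarantees.

### 3.1 Regulatory procedure

Algorithm 1 of [2] computes $x_t=\tilde\theta(Z_N^{(t)})-\tilde\theta(Z_F^{(t)})$ and
$$\bar x=\frac1T\sum_t x_t,\qquad W=\frac1T\sum_t(x_t-\bar x)(x_t-\bar x)^\top,\qquad g=\bar x^\top W^+\bar x.$$
Its decision is
$$\tilde H=H_1\iff g>\delta:=\frac{n}{T-n}F_\epsilon(n,T-n),\tag{1}$$
where $F_\epsilon$ is the upper $\epsilon$-quantile of the $F$-distribution. In other words, $\delta$ is the upper $\epsilon$-quantile of a ratio $\chi^2_n/\chi^2_{T-n}$ of independent chi-squared variables. Hence $T\delta$ tends to the upper $\epsilon$-quantile of $\chi_n^2$.

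### 3.2 Statistical guarantees

**Interpretation (a): Invariance under all transformations of the parameters.**

**Proposition 1.** *Assume (A1) and (A2), and let $\mu=\mathbb E\Delta_1$. As $m,T\to\infty$,*
$$\mathbb P(\tilde H=H_1)\to\begin{cases}\epsilon,&\mu=0,\\ 1,&\mu\ne0.\end{cases}\tag{2}$$
*In particular, the false positive rate tends to $\epsilon$. Under every alternative, any invariant level-$\epsilon$ tests $\hat H=\hat H_{m,T}$ satisfy*
$$\limsup_{T\to\infty}\,\limsup_{m\to\infty}\,\big[\mathbb P(\hat H=H_1)-\mathbb P(\tilde H=H_1)\big]\le0.\tag{3}$$

Inequality (3) is the formal conclusion of Proposition 1 in [2]. When $\mu\neq0$, it holds against every test, invariant or not.

The proof shows that Definition 1 forces the power function to be constant. The audit itself is therefore not invariant in this sense, and a more demanding comparison is desirable.

**Interpretation (b): Invariance under linear transformations of the data.** The proof in [2] replaces the $x_t$ by Gaussian vectors. The classical theory applies when these have a common mean and covariance. Accordingly, let $X\in\mathbb R^{T\times n}$ have i.i.d. rows $x_t\sim\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown. The null hypothesis is $\mu=0$. A test is a measurable function $\varphi(X)\in[0,1]$, giving the probability of rejection, and $\tilde\varphi$ denotes the test (1).

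**Definition 2.** A test $\varphi$ is *linearly invariant* if $\mathbb E_{\mu,\Sigma}\,\varphi(XA)=\mathbb E_{\mu,\Sigma}\,\varphi(X)$ for all $\mu,\Sigma$ and all invertible $A\in\mathbb R^{n\times n}$.

As in [2], only the performance must be invariant. This includes every test with $\varphi(XA)=\varphi(X)$.

**Proposition 2.** *For every $T>n$, the test $\tilde\varphi$ is linearly invariant and has false positive rate exactly $\epsilon$. Every linearly invariant level-$\epsilon$ test $\varphi$ satisfies*
$$\mathbb E_{\mu,\Sigma}\,\varphi\le\mathbb E_{\mu,\Sigma}\,\tilde\varphi\qquad\text{for all }\mu,\Sigma.$$

The idea of the proof is that the difference in power, suitably rescaled, is a power series in the signal strength. One Gaussian integral identifies all its coefficients, and a sign comparison shows that they are nonnegative.

## 4 Limits of the guarantee

In this section, we show why the qualifications above are needed.

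**Proposition 3.** *Each of the following occurs for a smooth parametrization of the family of univariate normal distributions with variance one.*

1. *With (A2) but without (A1), inequality (3) fails.*
2. *With (A1) but without (A2), the false positive rate tends to $1$ at $\epsilon=1/2$.*
3. *With both conditions, (3) fails if the order of limits is reversed.*
4. *With both conditions and non-Gaussian $\Delta_t$, (3) fails for a level-$\epsilon$ test satisfying $\varphi(XA)=\varphi(X)$.*

The first three examples show that the unqualified statement in [2] cannot be proved. We do not claim that (A1) and (A2) are the weakest possible repair. The last example shows that linear invariance cannot replace Definition 1 in the general feed model.

## 5 Conclusion

The main guarantee of [2] has an elementary proof under either meaning of invariance. We have not examined the other results of [2], or the different audit in its later version [3].

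## Broader impact

By (2), a platform whose deviations average to zero is asymptotically flagged no more often than a compliant one, even if the deviations are large. Passing this audit is evidence about a platform's average behavior only.

# Appendix

## A Related work

The audit and its guarantee come from [2]. Later auditing frameworks include [3, 7]. The statistic and its Gaussian null distribution are due to Hotelling [6]. Its description as a projection appears in [5, 12] and is used in the recent study of heavy tails [10]. The chi-squared limit behind (2) is standard, and we adapt it to varying noise and degenerate $\Delta_t$.

Proposition 2 is Simaika's theorem [13]. The textbook proof [1, Section 5.6] proceeds as follows:

1. Reduce to sufficient statistics.
2. Use completeness to pass from invariant power to an almost invariant test.
3. Replace that test by an invariant one.
4. Identify a maximal invariant.
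5. Derive its noncentral $F$ density and check that the likelihood ratio is monotone.
6. Apply the Neyman–Pearson lemma.

Kariya [8] treats invariant tests in a wider class of distributions by integrating over the linear group. Wolfowitz [14] also simplified Simaika's proof. We know [14] only through its abstract and have not compared the arguments line by line.

Our proof replaces steps 1–5 by one integral over $\mathbb R^n$ and keeps the sign comparison of Neyman and Pearson. The closest earlier idea is that of Kiefer and Schwartz [9], who integrated over precision matrices $\mathrm{Id}+vv^\top$ to show that Hotelling's test is Bayes and admissible. That device is theirs. The series expansion of the power of Hotelling's test is also classical (see [11, Section 1.1]). Our addition is to leave a free scalar in the Kiefer–Schwartz mean and compare its powers, which recovers the whole power function of any linearly invariant test. We are not aware of an earlier proof by this route.

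## B Proofs for Section 3

The two proofs are independent of each other.

### B.1 Proposition 1

*Proof.* **Invariant tests have constant power.** Fix $\theta_0\in\Theta$ and $(\theta_1,\dots,\theta_{2T})\in\Theta^{2T}$. For small $a>0$, the map $\theta_i\mapsto\theta_0+a(\theta_i-\theta_0)$ injects a finite subset of $\Theta$ into $\Theta$. It therefore extends to a bijection of $\Theta$ and leaves $\beta$ unchanged. By Scheffé's lemma, $\beta$ is continuous. Letting $a\to0$ gives
$$\beta(\theta_1,\dots,\theta_{2T})=\beta(\theta_0,\dots,\theta_0)\le\epsilon.$$
Hence (3) follows from (2).

**The audit's power.** An invertible linear change of coordinates preserves (A1) and (A2), and it preserves $g$ when $W$ is invertible. We show below that $W$ is invertible with probability tending to one. We may therefore assume $\operatorname{Cov}(\Delta_1)=\operatorname{diag}(\mathrm{Id}_r,0)$. Mark the two blocks, either of which may be empty, by $'$ and $''$. Then $\Delta_t''=\mu''$ almost surely.

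Let $V_t''$ be the lower right block of $V_t$, and set
$$\bar V=\frac1T\sum_tV_t'',\qquad U_t=\bar V^{-1/2}V_t''\bar V^{-1/2},\qquad A=\operatorname{diag}\big(\mathrm{Id}_r,\sqrt m\,\bar V^{-1/2}\big).$$
Then $\sum_tU_t=T\,\mathrm{Id}$ and $\|U_t\|\le T\kappa_T$. As $m\to\infty$, asymptotic normality of the MLE gives, jointly in $t\le T$,
$$A(x_t-\mu)\Rightarrow y_t:=(\Delta_t'-\mu',\ \xi_t),$$
where, given the parameters, the $\xi_t\sim\mathcal N(0,U_t)$ are independent.

Now let $T\to\infty$. The vector $T^{-1/2}\sum_t\xi_t$ is exactly standard normal given the parameters, so it is independent of them. The central limit theorem for the first block then gives $T^{-1/2}\sum_ty_t\Rightarrow\mathcal N(0,\mathrm{Id}_n)$.

Also, $T^{-1}\sum_ty_ty_t^\top\to\mathrm{Id}_n$ in probability. For the upper left block, this is the law of large numbers. Given the parameters, every other entry has the required mean and has variance at most
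$$\kappa_T\Big(2+\frac1T\sum_t\|\Delta_t'-\mu'\|^2\Big),$$
since $\operatorname{Var}(\xi_{t,i}\xi_{t,j})\le2(U_t)_{ii}(U_t)_{jj}$. This bound tends to zero in probability, so Chebyshev's inequality applies.

We have shown that $\sqrt T A(\bar x-\mu)\Rightarrow\mathcal N(0,\mathrm{Id}_n)$ and $AWA^\top\to\mathrm{Id}_n$ in probability as $m,T\to\infty$. Thus $W$ is invertible with probability tending to one, and
$$Tg=(1+o_{\mathbb P}(1))\,\big\|\sqrt TA(\bar x-\mu)+\sqrt TA\mu\big\|^2.$$
If $\mu=0$, then $Tg\Rightarrow\chi_n^2$. If $\mu\ne0$, then $\|\sqrt TA\mu\|$ diverges, through $T$ when $\mu'\ne0$ and through $m$ when $\mu''\ne0$. In that case $Tg\to\infty$ in probability. Since $T\delta$ tends to the upper $\epsilon$-quantile of $\chi^2_n$, (2) follows. □

### B.2 Proposition 2

*Proof.* Let $\mathbf 1\in\mathbb R^T$ be the all-ones vector, and let $P$ be the orthogonal projection onto the column space of $X$. Since $T>n$, the matrix $W$ is almost surely invertible. From $X^\top X=T(W+\bar x\bar x^\top)$, the Sherman–Morrison formula gives
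$$Q:=\|P\mathbf 1\|^2=\mathbf 1^\top X(X^\top X)^{-1}X^\top\mathbf 1=\frac{Tg}{1+g}.\tag{4}$$
So $\tilde\varphi$ rejects exactly when $Q>q:=T\delta/(1+\delta)$. It is linearly invariant because $X$ and $XA$ have the same column space.

**Level.** When $\mu=0$, the law of $X$ is unchanged by rotations of $\mathbb R^T$. Hence $\|Pu\|^2/\|u-Pu\|^2$ has the same law for every $u\ne0$. For $u=\mathbf 1$, this ratio is $g$. For an independent standard normal $u$, conditioning on $X$ shows that its law is that of $\chi_n^2/\chi^2_{T-n}$. Thus $\mathbb P(g>\delta)=\epsilon$.

**A power series.** Put $f=\tilde\varphi-\varphi$, write $\mathbb E_0=\mathbb E_{0,\mathrm{Id}}$, and let $e_1$ be the first coordinate vector. If $\lambda^2=\mu^\top\Sigma^{-1}\mu$, an invertible linear map takes $\mathcal N(\mu,\Sigma)$ to $\mathcal N(\lambda e_1,\mathrm{Id})$. By invariance,
$$e^{T\lambda^2/2}\,\mathbb E_{\mu,\Sigma}f=\mathbb E_0\big[f\,e^{\lambda\mathbf 1^\top Xe_1}\big]=:B(\lambda).\tag{5}$$
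The function $B$ is entire because $|f|\le1$. It is even because either sign of $\lambda$ may be used. Write $B(\lambda)=\sum_{k\ge0}b_k\lambda^{2k}$, where $b_0=\epsilon-\mathbb E_0\varphi\ge0$. It suffices to show that every $b_k\ge0$.

**A Gaussian integral.** For $v\in\mathbb R^n$ and $s\in\mathbb R$, take $\Sigma^{-1}=\mathrm{Id}+vv^\top$ and $\mu=s\Sigma v$. Define
$$\rho(v)=\frac{\|v\|}{\sqrt{1+\|v\|^2}},\qquad c(v)=(1+\|v\|^2)^{-T/2}.$$
Then $\mu^\top\Sigma^{-1}\mu=s^2\rho^2$. The likelihood ratio of $X$ under $(\mu,\Sigma)$ relative to $(0,\mathrm{Id})$ is
$$c(v)^{-1}\exp\big(s\mathbf 1^\top Xv-\tfrac12\|Xv\|^2-\tfrac12Ts^2\rho^2\big).$$
So (5) reads
$$\mathbb E_0\big[f\exp\big(s\mathbf 1^\top Xv-\tfrac12\|Xv\|^2\big)\big]=c(v)\,B(s\rho(v)).\tag{6}$$
Integrate over $v$. Fubini's theorem applies because, with $f$ replaced by $1$, the left side equals $c(v)e^{Ts^2\rho^2/2}$, which is integrable as $T>n$. Completing the square in $v$ gives
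$$\mathbb E_0\big[f\,w\,e^{s^2Q/2}\big]=\int c(v)\,B(s\rho(v))\,dv,\qquad w:=\frac{(2\pi)^{n/2}}{\sqrt{\det X^\top X}}.$$
The same Fubini bound shows $\mathbb E_0w<\infty$. Since $Q\le T$ and $\rho\le1$, both sides expand termwise in $s$. Comparing coefficients yields
$$\mathbb E_0[f\,w\,Q^k]=b_k\cdot2^kk!\int c(v)\rho(v)^{2k}\,dv.\tag{7}$$
Thus $b_k$ has the sign of $\mathbb E_0[fwQ^k]$.

**Signs.** We have $f\ge0$ where $Q>q$, and $f\le0$ elsewhere. Hence $f\cdot(Q^k-q^k)\ge0$ for every $k\ge1$, and
$$\mathbb E_0[fwQ^k]\ge q^k\,\mathbb E_0[fw]\ge0.$$
The last inequality is (7) at $k=0$, together with $b_0\ge0$. So every $b_k\ge0$. □

## C Proofs for Section 4

### C.1 Preliminaries

For $n=1$, (4) gives $Q=(\sum_tx_t)^2/\sum_tx_t^2$. Say that *one term dominates* if $\sum_t|x_t|/\max_t|x_t|\to1$ in probability. In that case $Q\to1$, and hence $Tg\to1$.

The limit of $T\delta$ is about $3.84$ at $\epsilon=0.05$ and about $0.45$ at $\epsilon=1/2$. When one term dominates, the audit's rejection probability therefore tends to $0$ at the first level and to $1$ at the second. A test that ignores the data and rejects with probability $\epsilon$ is invariant. So domination under an alternative contradicts (3) at $\epsilon=0.05$.

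We use Darling's theorem [4]: if $Y_t\ge0$ are i.i.d. and $\mathbb P(Y_1>y)$ is positive and slowly varying as $y\to\infty$, then $\sum_{t\le T}Y_t/\max_{t\le T}Y_t\to1$ in probability.

### C.2 Proposition 3

*Proof.* (1) Take $p(\cdot;\theta)=\mathcal N(\theta,1)$, $\theta_F^{(t)}=0$, and $\mathbb P(\Delta_t>y)=1/\log y$ for $y\ge e$. Here $V_t=2$, so (A2) holds. As $m\to\infty$ we have $x_t\to\Delta_t$, and one term dominates by Darling's theorem.

(2) Take $p(\cdot;\theta)=\mathcal N(\log\theta,1)$ for $\theta>0$, and $\theta_N^{(t)}=\theta_F^{(t)}=t!$. Then $H_0$ and (A1) hold. As $m\to\infty$, $\sqrt m\,x_t\Rightarrow\sqrt2\,t!\,\zeta_t$ with independent standard normal $\zeta_t$. Since $\mathbb E\sum_{t<T}t!\,|\zeta_t|\le2(T-1)!$, the last term dominates.

(3) Take $p(\cdot;\theta)=\mathcal N(\log\log\theta,1)$ for $\theta>1$, with constant parameters $\theta_N\ne\theta_F$. Both conditions hold. For fixed $m$, the MLE has the slowly varying tail
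$$\mathbb P(\tilde\theta>y)=1-\Phi\big(\sqrt m\,(\log\log y-\log\log\theta)\big),$$
where $\Phi$ is the standard normal distribution function. Let $S(y)$ be the sum of the tails of the two estimates. They are positive and independent, so
$$(1-o(1))\,S(2y)\le\mathbb P(|x_t|>y)\le S(y).$$
Thus $|x_t|$ also has a slowly varying tail. For every fixed $m$, one term dominates as $T\to\infty$.

(4) Take $p(\cdot;\theta)=\mathcal N(\theta,1)$, $\theta_F^{(t)}=0$, and independent fair signs $\Delta_t=\pm1$, with $\epsilon<1$. Consider the scale-invariant test that rejects when $\max_t|x_t|<2\min_t|x_t|$. Under $H_0$, the $x_t$ are i.i.d. $\mathcal N(0,2/m)$. The false positive rate is then independent of $m$ and tends to $0$, so the test has level $\epsilon$ for large $T$. Under the alternative, $|x_t|\to1$ as $m\to\infty$, so its power tends to $1$. By (2), the audit's power tends to $\epsilon$. □
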